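# Universal Facility Location with Arbitrary Costs in Metrics of Small Spread

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Universal Facility Location problem, each facility charges a function of its load. Constant-factor approximations are known when these functions are nondecreasing. Arbitrary functions can also prescribe which loads are allowed, and for them tree embeddings give a ratio of $O(\log N)$. Here $N$ bounds the number of points and the total demand.

We give a randomized algorithm for arbitrary cost functions, with integer demands and loads, that violates no load constraint. Its ratio is $O(\log\Lambda\,(\log\Lambda+\log\log N))$ and its running time is $\exp(\mathrm{poly}(\Lambda,\log N))$, where the *spread* $\Lambda$ is the ratio of the largest to the smallest positive distance between facilities. For polylogarithmic spread, this is an $O((\log\log N)^2)$-approximation in quasi-polynomial time. In an arbitrary metric, the same bounds hold with every load constraint still met, provided that we do not count the service cost of a $1/\mathrm{polylog}\,N$ fraction of the demand. A constant factor for arbitrary costs remains open.

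## 1 Introduction

A facility location problem asks for an assignment of demand to facilities that balances the cost of the facilities against the distance traveled by the demand. In the *universal* version, the cost of each facility is a given function of its load. Mahdian and Pál [14] obtained a constant factor by local search when the functions are nondecreasing, and the factor was later improved to 5 [5]. They asked what can be done without monotonicity.

Some non-monotone cases are now understood. There are constant factors for lower bounds on the loads [16, 2, 12] and for parity constraints [10]. For lower and upper bounds together, published constant-factor algorithms violate the bounds [9]. For capacitated $k$-median they violate the capacities or the number of facilities; see [7] for a recent account. Without violations, the known ratio for that problem is $O(\log k)$ [1].

For arbitrary cost functions we know of two general methods, both folklore. One embeds the metric in a random tree [8] and applies dynamic programming, losing $O(\log N)$. The other treats all positive distances between facilities as equal, losing $O(\Lambda)$. On a bounded-degree expander both bounds are logarithmic, and no better tree embedding exists [6].

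In this paper we obtain the ratio $O(\log\Lambda\,(\log\Lambda+\log\log N))$ in randomized time $\exp(\mathrm{poly}(\Lambda,\log N))$, for integer demands and loads. Almost all of the loss is in the service cost: the facility cost grows by a factor of only $1+1/N$. A fixed number of small integer budgets, such as a bound on the number of open facilities, can be met without violation.

When the spread is polylogarithmic, as in expanders and hypercubes, the ratio drops from $O(\log N)$ to $O((\log\log N)^2)$ and the time is quasi-polynomial. For general metrics we obtain this ratio for all but a small fraction of the demand. This falls short of a polynomial-time constant factor, and it does not improve the worst-case ratio when the spread is unbounded.

The algorithm rests on two ideas. The first is a way to balance supply and demand while approximately preserving a list of additive statistics. We learn a measure that predicts where the optimum is active. The predicted part is divided among disjoint geometric regions. The rest is divided along its own flow forest, into pieces that a linear program places so sparsely that they seldom collide. If the program cannot do this, its dual improves the prediction. The second idea turns the exact equation "total load equals total demand" into a few approximate statistics, whose errors are repaired on a small reserved set.

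Several ingredients are borrowed. The reduction of a flow to a forest is used in [14]. Cutting at randomly shifted depths [11], balls with exponentially distributed radii [13, 6] and multiplicative weights [4] are standard. The alternative between rounding and learning follows the round-or-cut approach, used for capacitated facility location in [3]. The repair step is inspired by the absorbing method [15] and uses dissociated sets [17].

Section 2 gives the definitions, Section 3 the algorithm, and Section 4 the analysis and the main theorems. Section 5 discusses what remains open.

## 2 Definitions

### 2.1 The Problem with Arbitrary Costs

We are given facilities $F$ and clients $D$ in a metric $c$. Client $j$ has an integer demand $d_j$, and $|d|=\sum_jd_j$. Facility $i$ has a cost function $f_i:\{0,\dots,|d|\}\to\mathbb Q_{\ge0}\cup\{\infty\}$, given as a table. A solution consists of nonnegative integers $x_{ij}$ with $\sum_ix_{ij}=d_j$. The *load* of $i$ is $u_i=\sum_jx_{ij}$. We minimize the sum of

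$$c_f=\sum_if_i(u_i)\qquad\text{and}\qquad c_s=\sum_{i,j}c_{ij}x_{ij}.$$

Let $N\ge4$ bound $|F|+|D|$ and $|d|$. We also allow a fixed number of *side constraints* $\sum_ig_i(u_i)\le k$, where each $g_i$ takes values in $\{0,\dots,N\}$. A solution is *feasible* if it has finite cost and satisfies the side constraints.

Let $c_{\max}$ and $c_{\min}$ be the largest and the smallest positive distance between facilities. If there is no positive distance, dynamic programming solves the problem. The *spread* is $\max\{2,c_{\max}/c_{\min}\}$. Running times omit a factor polynomial in the input length.

### 2.2 Special Cases

Setting $f_i=\infty$ outside a chosen set restricts the load of $i$ to that set. This covers non-uniform lower and upper bounds, exact loads and divisibility requirements. The side constraint with $g_i(u)=[u>0]$ limits the number of open facilities and gives *capacitated $k$-median*. Weighting it by integers at most $N$ gives *capacitated knapsack median*.

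### 2.3 Selections

We work with the following problem, to which facility location is reduced in Section 4.5.

Let $V$ be a set of $n$ points with an integer metric $\rho$. Distinct points are at distance between $1$ and $\Delta=2^{h-1}\ge2$. Each point has a list of *options*, and option $o$ has an integer *charge* $q(o)$ and an integer *weight* $w(o)$.

A *selection* $b$ picks at most one option $b_i$ at each point. Its charge vector $q(b)$ is zero at unselected points, and its *size* is $\|q(b)\|_1$. A selection is *exact* if it picks an option everywhere and has a prescribed total weight $W$. We assume that exact selections have total charge zero.

For a flow $\varphi$ between points, let $\partial\varphi$ be its vector of net outflows. Put $\mathrm{cost}(\varphi)=\sum_{uv}\rho(u,v)|\varphi_{uv}|$, summed over unordered pairs. For $x\in\mathbb R^V$ and $s\in V$, define

$$\|x\|_s=\min\{\mathrm{cost}(\varphi):\partial\varphi=x-x(V)\mathbf 1_s\}.$$

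This is a seminorm, and $\|x\|_s\le\sum_i|x_i|\rho(i,s)$. If $x(V)=0$, it does not depend on $s$. The *cost* of an exact selection $b$ is $\|q(b)\|_s$.

The *selection problem* asks for a cheap exact selection, given that one of cost at most an integer $J$ exists. In discussing it, we let $N$ bound $n$, the list lengths, and the absolute values of the charges, the weights, $W$ and $J$.

## 3 The algorithm

We first describe an approximate procedure, which ignores weights. We then describe an exact procedure that calls it.

**Sites and labels.** In the approximate procedure each option has an *attribute vector* $a(o)\in\mathbb Z^K$, whose first coordinate is its charge. Its *mass* is $m(o)=\|a(o)\|_1$. We write $a(b)$ and $m(b)$ for the sums over a selection.

Fix a mass bound $m_0$ and a positive $\varepsilon\le1/(20(h+3))$. For $-3\le j\le h-1$, put

$$M=\left\lceil\frac{2(K+h+1)}{\varepsilon^2}\right\rceil,\qquad \kappa=\lceil\ln(4hM^2)\rceil,\qquad \beta=5000(h+4\kappa),$$

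$$\alpha_j=(j+4)\beta,\qquad \eta_j=20(j+4)\varepsilon\le1.$$

Define

$$\Phi_j(b)=\min_\varphi\big\{\alpha_j\,\mathrm{cost}(\varphi)+8\cdot2^j\,\|q(b)-\partial\varphi\|_1\big\},$$

where $\varphi$ ranges over integer flows between selected points. This is an integer between $0$ and $8\cdot2^jm(b)$.

A *site* is a triple $(A,s,j)$ with $A\subseteq V$, such that every point of $A$ is within distance $2^j$ of $s$. A *label* for it is an integer triple $(a,m,z)$ with $\|a\|_1\le m\le m_0$ and $0\le z\le8\cdot2^jm$.

The label is *true* if some selection $b$ on $A$ has $a(b)=a$, $m(b)=m$ and $\Phi_j(b)\le z$. A selection $Y$ on $A$ *realizes* the label if

$$\|a(Y)-a\|_1\le\eta_jm,\qquad m(Y)\le(1+\eta_j)m,\qquad \|q(Y)\|_s\le z+2^{j+1}\eta_jm.\tag{1}$$

**The approximate procedure.** Given a site and a label, the procedure returns a realization or reports failure. If $m=0$, it returns the empty selection. If $j<0$, then $A\subseteq\{s\}$ and it tries every possibility.

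Otherwise let $R=2^j$. The *scales* are $R/32,R/64,\dots,1/32$, so there are at most $h$ of them. A scale is *low* if it is at most $R/2048$, and *high* otherwise. Write $B(y,r)$ for the set of points of $A$ within distance $r$ of $y$.

A *trial* maintains a positive measure $\nu$ on $A$ with total $m$, initially uniform. It runs at most $\lfloor2\varepsilon^{-2}\ln n\rfloor+1$ rounds of the following steps.

1. *Regions.* A point $x$ is *thin* at scale $r$ if $\nu(B(x,9r))\le M^2\nu(B(x,r))$. At each scale, choose a maximal set of thin points with pairwise distances greater than $2r$. Around each chosen point $y$, draw a ball of radius $(3+\vartheta)r$. The variables $\vartheta\in[0,1]$ are independent, with density proportional to $e^{-\kappa\vartheta}$.

   Order the balls by decreasing scale. The *region* of a ball is the part of it outside all earlier balls. Every point is thin at scale $1/32$, so the regions partition $A$.

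2. *Candidates.* For every $y\in A$ and scale $r$, call $B(y,4r)$ a *patch*. A region or patch with center $y$ and scale $r$ is a site with center $y$ and index $\log_2(4r)\le j-3$. A label of mass $m'$ is *admissible* for it if

   $$m'\ge M\,\nu(B(y,12r))\quad\text{when the site is a patch,}\tag{2}$$

   $$m'\le\nu(B(y,580r))/M\quad\text{when $r$ is low.}\tag{3}$$

   Call the procedure recursively on each site with each admissible label. A successful call gives a *candidate* $t$. It has a set $A_t$, a center $y_t$, a scale $r_t$, a label $(a_t,m_t,z_t)$ and a realization $Y_t$. Let $q_t$ be the first coordinate of $a_t$.

3. *Hubs.* A candidate of high scale has hub $s_t=s$. For a low scale $r$, scan the balls $B(y,580r)$, $y\in A$, by decreasing measure, keeping each ball that is disjoint from those already kept. The hub $s_t$ is the center of a kept ball that meets $B(y_t,580r)$ and has at least as large a measure.

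   In both cases $\rho(y_t,s_t)\le\min\{R,1160r_t\}$. The *price* of $t$ is $\pi_t=z_t+\rho(y_t,s_t)|q_t|\le2Rm_t$.

4. *The linear program.* A candidate is *heavy* if $m_t>m/M$. Choose uniformly at random a set of at most $M$ heavy candidates. Fix $\lambda_t=1$ for these and $\lambda_t=0$ for the other heavy candidates. The remaining $\lambda_t\in[0,1]$ are variables. We require $\sum\lambda_t\le1$ over the candidates of each region, and

   $$\sum_t\lambda_ta_t=a,\qquad\sum_t\lambda_tm_t=m,\qquad\sum_t\lambda_t\pi_t+\Big\|\sum_t\lambda_tq_t\mathbf 1_{s_t}\Big\|_s\le z.\tag{4}$$

   Each patch candidate also has variables $p_{tx}\ge0$, $x\in A_t$, with $\sum_xp_{tx}=\lambda_tm_t$. Put $\omega(x)=\sum_tp_{tx}$. Minimize the *excess* $\sum_x(\omega(x)-\nu(x))^+$. Abandon the trial if the program is infeasible.

5. *Learning.* Suppose the minimum excess is greater than $\varepsilon m$. By duality we can find $\psi\in[0,1]^A$ with $\psi\cdot(\omega-\nu)>\varepsilon m$ for every feasible $\omega$. Multiply each $\nu(x)$ by $1+\varepsilon\psi(x)$, rescale to total $m$, and start the next round.

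6. *Sampling.* Otherwise, for each patch candidate put

   $$\bar\lambda_t=\frac1{m_t}\sum_{x:\,p_{tx}>0}p_{tx}\min\{1,\nu(x)/\omega(x)\}.$$

   Set $\lambda'_t=\lambda_t$ for region candidates, $\lambda'_t=0$ for heavy patch candidates, and $\lambda'_t=\bar\lambda_t$ for other patch candidates.

   Each region draws at most one of its candidates, with probabilities $\lambda'_t$. Each patch candidate is drawn with probability $\lambda'_t$. All these draws are independent. From each drawn $Y_t$, delete the points that lie in the set of another drawn patch candidate. What remains is a selection $Y$. Return it if it satisfies (1), and otherwise end the trial.

Trials are repeated as specified in Section 4.3. Only finitely many ranges of each radius matter, so the radii can be sampled with negligible error.

**The exact procedure.** If $J=0$, we use dynamic programming over the options of charge zero. Otherwise we multiply the charges and $J$ by $n$, so that $J\ge n$.

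Let $Q=O(\log N)$ be the least positive integer with $2^Q\ge2(4NQ+1)$. Put

$$Q'=8\Delta Q,\qquad\tau=\lceil8Q\ln n\rceil+1,\qquad L=2^{13}Q^3\tau Q'^2,$$

$$\Gamma=2\Delta(\lceil L\ln n\rceil+1),\qquad\zeta=\frac1{32\tau QQ'^2}.$$

We enumerate all the guesses below and return the cheapest exact selection found.

- **Reference.** Order $V$ and guess a partition into at most $6\Gamma+1$ intervals, called *blocks*. Guess which blocks are *fixed*. A fixed block is a single point, and we guess its option. For every other block, guess a weight and a size. By dynamic programming, find a selection $X$ of all points that agrees with these guesses.

- **Coordinates.** Guess a set of *reserved* blocks, and let $A$ be the union of the other blocks. Guess at most $\tau$ pairs $(G_l,n_l)$, where $G_l$ is a set of at most $Q$ integers in $[-2N,2N]$ and $1\le n_l\le n$.

  At a non-fixed point $i\in A$, the new options are the triples $(o,l,\sigma)$ with $\sigma\in\{0,\pm1\}^{G_l}$ and

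  $$w(o)-w(X_i)=\sum_{\gamma\in G_l}\sigma_\gamma\gamma.$$

  Their first two attributes are $q(o)$ and $|q(X_i)|$. Each $l$ has its own group of $Q$ further coordinates. The option has $\lceil J/n_l\rceil\sigma$ in group $l$ and zeros elsewhere. A fixed point has only the option $X_i$, with zeros in all groups.

- **Call.** Set $K=2+Q\tau$, $m_0=6Q\tau J$ and $\varepsilon=\zeta/(120Q\tau(h+3))$. Pick any $s\in V$, guess a label for $(A,s,h-1)$, and run the approximate procedure.

- **Repair.** Give each unselected point of $A$ its option in $X$. By dynamic programming, choose options of minimum total size at the reserved points so that the total weight is $W$.

## 4 The analysis

Sections 4.1–4.3 analyze the approximate procedure. Fix a site with $j\ge0$, a true label with $m>0$, and a selection $b$ witnessing it. Let $\mu(x)$ be the mass of $b$ at $x$, so that $\mu(A)=m$.

### 4.1 Feasibility of the linear program

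Let $\varphi$ attain $\Phi_j(b)$, and put $e=q(b)-\partial\varphi$. We may assume that the support of $\varphi$ is a forest. Indeed, on a cycle in the support we can push flow in a direction that does not increase the cost, until some edge becomes empty.

For two points $u,v$, consider the first ball of Step 1 that contains either one. Let $r^*(u,v)$ be its scale if it contains exactly one of them, and zero otherwise.

**Lemma 4.1** *With probability at least $1/2$,*

$$\sum_{uv}|\varphi_{uv}|\,r^*(u,v)\le4\kappa\,\mathrm{cost}(\varphi).\tag{5}$$

*Proof.* Consider the centers $y$ of scale $r$ within distance $4r$ of a point $x$. Their balls $B(y,r)$ are disjoint and lie in $B(x,5r)$. Since $B(x,5r)\subseteq B(y,9r)$ and $y$ is thin, each has measure at least $\nu(B(x,5r))/M^2$. There are thus at most $M^2$ such centers, and at most $2hM^2$ balls can contain $u$ or $v$.

The density of $\vartheta$ is decreasing, and its value at $x\in[0,1]$ is at most $\kappa(\Pr[\vartheta\ge x]+2e^{-\kappa})$. So a ball of scale $r$ that meets $\{u,v\}$ with probability $p$ separates the pair with probability at most $\kappa(p+2e^{-\kappa})\rho(u,v)/r$.

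Multiply this by $r$ and by the probability that no earlier ball meets the pair, and sum over the balls. We get

$$\mathbb E\,r^*(u,v)\le\kappa\rho(u,v)\,(1+4hM^2e^{-\kappa})\le2\kappa\rho(u,v).$$

Markov's inequality gives (5). ■

**Cutting the forest.** Root each tree and measure depth by the lengths $\rho$. For a scale $r$, divide the line into intervals of length $r$ with a random shift. Delete each edge whose endpoints have depths in different intervals.

An edge $uv$ is deleted with probability at most $\rho(u,v)/r$. We can therefore fix a shift with

$$\sum_{uv\text{ deleted}}r|\varphi_{uv}|\le\mathrm{cost}(\varphi).\tag{6}$$

Call the remaining components *$r$-pieces*. Every point of a piece is within $r$ of its top vertex, so a piece has diameter at most $2r$.

**Clusters.** Let $U$ initially be the set of points selected by $b$. Process the scales in decreasing order, with two phases at each scale $r$.

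In the first phase, let $U(y)$ be the union of those sets $P\cap U$, for $r$-pieces $P$, that meet $B(y,2r)$. While some $y\in A$ has $\mu(U(y))\ge M\nu(B(y,12r))$, remove $U(y)$ from $U$. It becomes the *cluster* of the patch $B(y,4r)$, which contains it. When this phase ends,

$$\mu(U\cap B(y,2r))<M\nu(B(y,12r))\qquad\text{for every }y\in A.\tag{7}$$

In the second phase, each region of scale $r$ in turn removes its points from $U$. If there are any, they form its cluster.

The clusters partition the selected points, and each site has at most one. Label a cluster by the attribute sum, the mass and the value $\Phi_{\log_2(4r)}$ of the restriction of $b$ to it. These labels are true.

**Lemma 4.2** *The label of every cluster is admissible.*

*Proof.* Condition (2) holds by construction. Let $x$ belong to a cluster with center $y$ and low scale $r$. Then $4r$ and $64r$ are also scales. The point $x$ is not thin at scale $64r$, since otherwise a ball of that scale would contain it.

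The cluster lies in $B(x,8r)$ and was still in $U$ after scale $4r$. By (7) at that scale, its mass is less than

$$M\nu(B(x,48r))\le M\nu(B(x,64r))<\frac{\nu(B(x,576r))}M\le\frac{\nu(B(y,580r))}M.$$

This is (3). ■

Call a round *lucky* if (5) holds, the recursive calls for all cluster labels succeed, and Step 4 chooses precisely the heavy clusters. There are fewer than $M$ of these.

**Lemma 4.3** *In a lucky round, the linear program has a feasible solution with $\omega\le\mu$.*

*Proof.* Set $\lambda_t=1$ for the clusters and $\lambda_t=0$ otherwise. For a patch cluster, set $p_{tx}=\mu(x)$ at its points. Then $\omega\le\mu$, and only the last constraint in (4) needs checking.

Call a forest edge *cut* if its endpoints lie in different clusters. Let $r_{uv}$ be the scale at which its first endpoint leaves $U$. If this happens in a first phase, the edge was deleted at that scale. If it happens in a second phase, then $r^*(u,v)=r_{uv}$. So (5) and (6) give

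$$Z:=\sum_{uv\text{ cut}}|\varphi_{uv}|r_{uv}\le(h+4\kappa)\,\mathrm{cost}(\varphi).$$

For a cluster $t$, let $\varphi_t$ be the flow inside it and $e_t$ the sum of $|e|$ over its points. Let $k_t$ be the total absolute flow on its cut edges. Then $\sum_tr_tk_t\le2Z$ and $|q_t|\le e_t+k_t$. Using $\varphi_t$ in the definition of $\Phi$ gives

$$z_t\le(\alpha_j-\beta)\,\mathrm{cost}(\varphi_t)+32r_t(e_t+k_t).$$

Hence

$$\pi_t\le(\alpha_j-\beta)\,\mathrm{cost}(\varphi_t)+2Re_t+1192\,r_tk_t.$$

To balance the charges at the hubs, send the flow of each cut edge $uv$ between the hubs of its two clusters. These hubs are at distance at most $\rho(u,v)+2328\,r_{uv}$. Send the contribution of $e$ to $s$, at cost at most $R\|e\|_1$.

Since $\alpha_j-\beta\ge1$, the left side of the constraint is at most

$$(\alpha_j-\beta)\,\mathrm{cost}(\varphi)+3R\|e\|_1+4712\,Z\le\Phi_j(b)\le z.\qquad■$$

### 4.2 Bounding the sampling error

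Suppose a round reaches Step 6. We first show that patches seldom cover any given point.

**Lemma 4.4** *For each $x\in A$ and scale $r$, the sum of $\bar\lambda_t$ over patch candidates of scale $r$ with $x\in A_t$ is at most $1/M$. Moreover, $\lambda'\le\lambda$ and $\sum_t(\lambda_t-\lambda'_t)m_t\le2\varepsilon m$.*

*Proof.* Each such candidate has $A_t\subseteq B(x,8r)\subseteq B(y_t,12r)$. By the definition of $\bar\lambda$, the sum of $\bar\lambda_tm_t$ over them is at most $\nu(B(x,8r))$. By (2), each $m_t$ is at least $M\nu(B(x,8r))$. This proves the first claim.

Clearly $\bar\lambda_t\le\lambda_t$, and the sum of $(\lambda_t-\bar\lambda_t)m_t$ over patch candidates equals the excess. A chosen heavy patch candidate has $\lambda_t=1$ and $\bar\lambda_t\le1/2$. Replacing $\bar\lambda_t$ by zero therefore at most doubles its term. ■

**Lemma 4.5** *Step 6 produces a realization with probability at least $1/2$.*

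*Proof.* Let $\xi_t$ indicate that $t$ is drawn. Define

$$E_1=\Big\|\sum_t(\xi_t-\lambda'_t)(a_t,m_t)\Big\|_1,\qquad E_2=\frac1{2R}\Big|\sum_t(\xi_t-\lambda'_t)\pi_t\Big|,\qquad E_3=\Big\|\sum_t(\xi_t-\lambda'_t)q_t\mathbf 1_{s_t}\Big\|_1,$$

and let $E_4$ be the deleted mass.

Heavy candidates have $\xi_t=\lambda'_t$, and the others satisfy $\sum\lambda'_tm_t^2\le m^2/M$. Bounding the variance of each independent draw by its second moment gives

$$\mathbb EE_1\le m\sqrt{2(K+1)/M},\qquad\mathbb EE_2\le m/\sqrt M.$$

For $E_3$, put the non-heavy candidates of high scale in one group, and group the candidates of low scale by scale and hub. The masses in the first group are at most $m/M$. By (3), those in the group with scale $r$ and hub $y$ are at most $\nu(B(y,580r))/M$.

The kept balls of one scale are disjoint, so these upper bounds sum to at most $(h+1)m/M$. A group with upper bound $\bar m$ contributes at most $(\bar m\sum\lambda'_tm_t)^{1/2}$ to $\mathbb EE_3$, where the sum is over the group. By Cauchy–Schwarz, $\mathbb EE_3\le m\sqrt{(h+1)/M}$.

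By Lemma 4.4, a point of a drawn $Y_t$ is deleted with probability at most $h/M$. Since $m(Y_t)\le2m_t$, we have $\mathbb EE_4\le2hm/M$.

Each of the four expectations is at most $\varepsilon m$. So with probability at least $1/2$ we have $E_1+E_2+E_3+E_4\le8\varepsilon m$. Assume this, and write $\eta=\eta_{j-1}$. Then $\sum\xi_tm_t\le(1+8\varepsilon)m$, and

$$\|a(Y)-a\|_1\le E_4+\eta(1+8\varepsilon)m+E_1+2\varepsilon m\le(\eta+18\varepsilon)m,$$

$$m(Y)\le(1+\eta)(1+8\varepsilon)m\le(1+\eta+16\varepsilon)m.$$

To route $q(Y)$, first gather the charge of each drawn $Y_t$ at $y_t$. This costs at most $z_t+R\eta m_t/4$. Move $q_t$ units to $s_t$, and move the discrepancy, which is at most $\eta m_t$, to $s$. Then balance the hubs, and correct for the deleted points through $s$. By (4) and Lemma 4.4,

$$\|q(Y)\|_s\le z+2RE_2+R(E_3+2\varepsilon m+E_4)+\tfrac54R\eta(1+8\varepsilon)m\le z+2R(\eta+9\varepsilon)m.$$

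Since $\eta_j=\eta+20\varepsilon$, all of (1) holds. ■

### 4.3 Bounding the running time

**Theorem 4.6** *The approximate procedure realizes any true label with probability at least $1-1/(2n)$, in time $\exp(\mathrm{poly}(K,h,1/\varepsilon,\log(nm_0)))$.*

*Proof.* We use induction on $j$, the case $j<0$ being immediate. A round considers at most

$$C=2nh\,(2m_0+1)^{K+1}(8\Delta m_0+1)$$

pairs of a site and a label. There are at most $n$ clusters, so their calls all succeed with probability at least $1/2$. By Lemma 4.1, a round is lucky with probability at least $(C+1)^{-M}/4$, whatever happened before it.

Consider the relative entropy of $\mu/m$ with respect to $\nu/m$. It is nonnegative and starts at no more than $\ln n$. If a lucky round ends in Step 5, Lemma 4.3 gives $\psi\cdot(\mu-\nu)>\varepsilon m$. The relative entropy then decreases by

$$\sum_x\frac{\mu(x)}m\ln(1+\varepsilon\psi(x))-\ln\Big(1+\frac{\varepsilon\,\psi\cdot\nu}m\Big)\ge\frac{\varepsilon\,\psi\cdot(\mu-\nu)}m-\frac{\varepsilon^2}2>\frac{\varepsilon^2}2.$$

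Thus a trial whose rounds are all lucky reaches Step 6, where Lemma 4.5 applies.

A trial therefore succeeds with probability at least $\exp(-O(M\varepsilon^{-2}\log(2n)\log C))$. Repeating it $O(\log(2n))$ times the reciprocal of this number gives the required probability. Each round makes at most $C$ recursive calls, and the recursion has depth at most $h$. This gives the time bound. ■

### 4.4 Meeting the weight exactly

Let $b^*$ be an exact selection of cost at most $J$. Its size is at most $2J$.

Make each point with $|q(b^*_i)|>J/\Gamma$ a fixed block. Divide the other points into intervals, closing an interval when its size exceeds $J/\Gamma$ or the next point is fixed. There are at most $6\Gamma+1$ blocks, and each non-fixed block has size at most $2J/\Gamma$.

For the correct guesses, $X$ agrees with $b^*$ at the fixed points, and has the same weight and size as $b^*$ on every block. Put $\delta_i=w(b^*_i)-w(X_i)$, so that $|\delta_i|\le2N$.

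A *random sign* is $+1$ or $-1$ with probability $1/(8\Delta)$ each, and $0$ otherwise. For a nonempty set $P$ of points, draw $Q'$ independent uniform points $i_1,\dots,i_{Q'}\in P$ and independent random signs $\chi_1,\dots,\chi_{Q'}$. Let $p_P(\gamma)$ be the probability that some subset of the terms $\chi_k\delta_{i_k}$ sums to $\gamma$. By symmetry, $p_P(\gamma)=p_P(-\gamma)$.

**Lemma 4.7** *At least a $1/(8Q)$ fraction of the points $i\in P$ have $p_P(\delta_i)\ge1/(8Q)$.*

*Proof.* Draw $Q$ independent uniform points of $P$ with independent uniform signs $\pm1$. For fixed points, the signed sum takes at most $4NQ+1\le2^{Q-1}$ values. Hence at least half of the sign vectors share their sum with another sign vector. The terms on which two such vectors differ form a nonempty subset with sum zero.

By symmetry, the first term belongs to a zero-sum subset with probability at least $1/(2Q)$. In that case its negative is a subset sum of the other $Q-1$ terms.

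Among $Q'$ random signs, the number of nonzero ones has mean $2Q$ and variance at most $2Q$. Since $Q\ge4$, it is at least $Q$ with probability at least $1/2$. So the average of $p_P(\delta_i)$ over $i\in P$ is at least $1/(4Q)$. The lemma follows because $p_P\le1$. ■

**Tiers.** Let $P$ initially contain all non-fixed points. While $P$ is nonempty, do the following.

- If some block contains more than $|P|/L$ points of $P$, call it *exceptional* and remove its points from $P$.
- Otherwise start a new *tier* $l$. Set $P_l=P$, $n_l=|P|$ and $T_l=\{i\in P:p_P(\delta_i)\ge1/(8Q)\}$. Remove $T_l$ from $P$.

There are at most $L\ln n+1$ exceptional blocks and, by Lemma 4.7, at most $\tau$ tiers. The numbers $n_l$ decrease with $l$.

Let $G_l$ be a maximal subset of $\{\delta_i:i\in T_l\}$ whose subset sums are all distinct. The choice of $Q$ gives $|G_l|<Q$. By maximality, every $\delta_i$ with $i\in T_l$ is a combination of $G_l$ with coefficients in $\{0,\pm1\}$.

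Now give each non-fixed block a sign in $\{0,\pm1\}$, and let $\chi(i)$ be the sign of the block containing $i$. Reserve the exceptional blocks and the blocks with nonzero sign. A *switch* for $\gamma$ is a set of at most $Q'$ points with nonzero signs on which $\sum\chi(i)\delta_i=\gamma$.

**Lemma 4.8** *The signs can be chosen so that:*

1. *the reserved blocks have total size at most $3J/\Delta$ under $b^*$;*
2. *for every tier $l$, every $\gamma\in\pm G_l$ and every set of fewer than $n_l/(16QQ')$ points, some switch for $\gamma$ avoids that set.*

*Proof.* Give the non-fixed blocks independent random signs. The exceptional blocks have total size at most $J/\Delta$. The blocks with nonzero sign have expected total size at most $J/(2\Delta)$. So the first property holds with probability at least $3/4$.

Fix $l$ and $\gamma\in\pm G_l$. Let $H$ be the probability, given the block signs, that a sample of $Q'$ independent uniform points of $P_l$ contains a switch for $\gamma$. Two such points share a block with probability at most $1/L$. Points in distinct blocks have independent signs, so

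$$\mathbb EH\ge\frac1{8Q}-\frac{Q'^2}L\ge\frac3{32Q}.$$

Two samples with no block in common contain switches independently, so $\mathrm{Var}\,H\le Q'^2/L$. By Chebyshev's inequality, $H<1/(16Q)$ with probability at most $1/(8Q\tau)$.

There are at most $2Q\tau$ pairs $(l,\gamma)$. Hence some choice of signs satisfies the first property and has $H\ge1/(16Q)$ for every pair. A sample meets a given set of fewer than $n_l/(16QQ')$ points with probability less than $1/(16Q)$. This proves the second property. ■

**Theorem 4.9** *If an exact selection of cost at most $J$ exists, then with probability at least $1/2$ the exact procedure finds one of cost $O(\log\Delta\,(\log\Delta+\log\log N))\,J$. It runs in time $\exp(\mathrm{poly}(\Delta,\log N))$.*

*Proof.* Consider the guesses described above. Let $b$ be the restriction of $b^*$ to $A$, with the option at each point of $T_l\cap A$ expressed over $G_l$.

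The first two attributes contribute at most $4J$ to $m(b)$. Each tier contributes at most $n_lQ\lceil J/n_l\rceil\le2QJ$. So $m(b)\le m_0$, and $\eta_{h-1}m(b)\le\zeta J$.

Take an optimal integer flow for $b^*$ that ships directly from positive to negative charges, and discard its edges at reserved points. This leaves an imbalance of at most $3J/\Delta$ on $A$. Hence $\Phi_{h-1}(b)\le(\alpha_{h-1}+24)J$.

By Theorem 4.6, with probability at least $1/2$ the call with the label of $b$ returns a selection $Y$ with

$$\|a(Y)-a(b)\|_1\le\zeta J,\qquad\|q(Y)\|_s\le(\alpha_{h-1}+24+2\Delta\zeta)J.$$

By the second attribute, the options of $X$ added at unselected points of $A$ have total size at most $\zeta J$.

Let $v_l\in\mathbb Z^{G_l}$ be the sum of the vectors $\sigma$ of group $l$ in $b$, minus the same sum in $Y$. Then $\|v_l\|_1\le\zeta n_l$. The weight of $b^*$ on $A$ exceeds that of the completed selection on $A$ by

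$$\sum_l\sum_{\gamma\in G_l}v_{l,\gamma}\,\gamma.\tag{8}$$

We show that the reserved points can supply this difference. Start with $b^*$ on the blocks of sign $-1$ and $X$ on the other reserved blocks. This has the same weight as $b^*$ on the reserved points. Exchanging $X_i$ and $b^*_i$ at the points of a switch for $\gamma$ adds exactly $\gamma$.

So we need $\|v_l\|_1$ switches for each tier $l$, all pairwise disjoint. Choose them greedily, from the last tier to the first. While we treat tier $l$, the number of points already used is at most $\tau Q'\zeta n_l<n_l/(16QQ')$. Lemma 4.8 therefore supplies every switch that we need.

The result adds (8) to the weight, and its size on the reserved points is at most $6J/\Delta$. The final dynamic program does at least as well. Since $\zeta\le1/\Delta$, the exact selection that it produces has cost at most

$$\|q(Y)\|_s+\Delta(\zeta J+6J/\Delta)\le(\alpha_{h-1}+33)J.$$

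The quantities $K$, $1/\varepsilon$, $M$ and the number of guessed bits are all polynomial in $\Delta$ and $\log N$. This gives the running time. It also gives the ratio, because $\alpha_{h-1}=O(h(h+\log M))$. ■

### 4.5 Returning to facility location

**Theorem 4.10** *Consider an instance as in Section 2.1, with integer demands and loads, together with numbers $C_f,C_s\ge0$. Put $\theta=\max\{c_{\min},C_s/|d|\}$, and let $\Lambda\ge2$ satisfy $c_{\max}\le\Lambda\theta$. Suppose that some feasible solution has $c_f\le C_f$ and $c_s\le C_s$. Then in time $\exp(\mathrm{poly}(\Lambda,\log N))$ we can find, with probability at least $1/2$, a feasible solution with*

$$c_f\le(1+1/N)\,C_f,\qquad c_s\le O\big(\log\Lambda\,(\log\Lambda+\log\log N)\big)\,C_s.$$

*Proof.* Forbid every load of cost greater than $C_f$. Replace each other cost $f_i(u)$ by the integer $\lfloor N^2f_i(u)/C_f\rfloor$, or by zero if $C_f=0$. Guess the total rounded cost and the left side of each side constraint in the assumed solution. Any solution with these totals satisfies the side constraints and has $c_f\le(1+1/N)C_f$.

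Let $V$ be a maximal set of facilities with pairwise distances at least $\theta$. Move every facility and client to a nearest point of $V$. A facility moves at most $C_s/|d|$, since it moves less than $\theta$ and does not move at all when $\theta=c_{\min}$.

A unit of demand served at distance $c_{ij}$ moves at most $c_{ij}+C_s/|d|$. Its new location is within twice that distance of its facility's new location. So moving the demand costs at most $2C_s$, and afterwards the assumed solution has service cost at most $4C_s$.

Use the metric $\rho=\lceil c/\theta\rceil$ on $V$. It lies between $c/\theta$ and $2c/\theta$, and we may take $\Delta\le2\Lambda$.

The options at $v\in V$ are the vectors of total load, total rounded cost and side-constraint totals attainable by the facilities moved to $v$. Dynamic programming lists them. The charge of an option is the demand at $v$ minus its load. Its weight is the number whose base-$N^4$ digits are the entries of the vector.

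No entry sums to more than $N^3$ over $V$, so there are no carries. A single target weight therefore prescribes the total load $|d|$ and all the guessed totals.

This selection problem has list lengths, charges and weights bounded by $N^{O(1)}$, and an exact selection of cost at most $J=\lfloor8C_s/\theta\rfloor\le8N$. Apply Theorem 4.9. An exact selection of cost $J'$ specifies the loads and an integer assignment. After undoing the moves, its service cost is at most $\theta J'+3C_s$. ■

**Corollary 4.11** *For integer demands and loads and spread $\Lambda$, Universal Facility Location with arbitrary costs has a randomized $O(\log\Lambda\,(\log\Lambda+\log\log N))$-approximation in time $\exp(\mathrm{poly}(\Lambda,\log N))$. If $\Lambda\le\mathrm{polylog}\,N$, the ratio is $O((\log\log N)^2)$ and the time is quasi-polynomial in $N$.*

*Proof.* For $C_f$ and $C_s$, try zero and the polynomially many powers of two in the range determined by the input. Return the cheapest solution found. ■

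**Corollary 4.12** *Consider an instance as in Section 2.1 with any spread, and let $0<\epsilon\le1/2$. Suppose we are given $C_f,C_s$ such that some feasible solution has $c_f\le C_f$ and $c_s\le C_s$. In time $\exp(\mathrm{poly}(\epsilon^{-1}\log N))$ we can find, with probability at least $1/2$, a feasible solution with $c_f\le(1+1/N)C_f$ in which all but at most $\epsilon|d|$ units of demand are served at total cost $O(\log^2(\epsilon^{-1}\log N))\,C_s$.*

*Proof.* If $C_s=0$, then $J=0$ in the reduction above, and dynamic programming suffices. Otherwise truncate all distances at $\Lambda C_s/|d|$, which preserves the triangle inequality, and apply Theorem 4.10.

Let $\alpha$ be its service factor. At most $\alpha|d|/\Lambda$ units of demand travel a distance that was truncated, and the others cost at most $\alpha C_s$ in the original metric. Taking $\Lambda$ to be a sufficiently large constant times $(\epsilon^{-1}\log N)^2$ gives $\alpha/\Lambda\le\epsilon$. ■

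## 5 Conclusion

For metrics of polylogarithmic spread, Universal Facility Location with arbitrary costs and integer loads can be approximated within $O((\log\log N)^2)$ in quasi-polynomial time, with no violation. This includes the expanders on which tree embeddings lose a logarithmic factor.

Our proof depends on the spread in two places. Sampling errors may have to travel the whole diameter, so the accuracy, and with it the number of guesses, depends polynomially on $\Lambda$. Also, a short edge is charged again at every level of the recursion. Removing both dependences would give a ratio polynomial in $\log\log N$ for all metrics. We do not know whether that is possible, or whether arbitrary costs admit a constant factor in polynomial time.
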